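# The Exact Price of Fast Messages in Wyner's Soft-Handoff Network with Weak Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wyner's soft-handoff network when "fast" messages are decoded before the receivers confer and "slow" messages afterwards. Under an explicit weak-interference condition, we determine the exact capacity region in the limit of many users, many conferencing rounds and large conferencing rate. The condition holds, for example, when the signal-to-noise ratio is at least 27 dB and the interference is no stronger than the noise. A two-layer Gaussian code is then optimal. We obtain the corresponding region for one-way conferencing, where a finite conferencing rate suffices. For every cross gain $\alpha\ne0$ and power $P$ with $\alpha^2+1/P\le 1/40$, we also show that in this limit any positive "fast" rate reduces the sum-rate.

## I. Introduction

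Cooperation between base stations takes time, so urgent data must be decoded without it. Nikbakht, Wigger and Shamai [1] modelled this on Wyner's soft-handoff network. Building on [2], they found the multiplexing gain region, whose boundary has slopes $-1$ and $-2$. They also gave inner and outer bounds on the capacity region, which do not meet. Later works derived multiplexing gains for joint transmitter and receiver cooperation [3], [4] and for random user activity [5]. Bounds at finite signal-to-noise ratio (SNR) were given in [6] for an uplink in which a central unit decodes the "slow" messages. Cooperation links that may be absent [7] lead to a related problem. To our knowledge, the exact tradeoff between the two rates is not known for any nonzero cross gain.

We ask how much "slow" rate one unit of "fast" rate costs at finite SNR, when conferencing resources are ample and the deadline is the only obstacle. The two ends of this tradeoff are familiar. With only "slow" messages, the answer is the joint-processing capacity [8]. With only "fast" messages the network is an interference channel, where treating sufficiently weak interference as noise is sum-rate optimal [9]–[11]; see [12] for recent work. Neither result determines the curve between the ends. Nor can Gaussian codes be presumed optimal in interference networks [13].

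We determine the whole curve under an explicit weak-interference condition, for both two-way and one-way conferencing. Under a milder condition we determine its initial part, and hence the price of the first "fast" bit. For a fixed small cross gain and arbitrarily high SNR, we bound this price within an explicit factor.

The inner bound is conventional. It superposes a locally decoded layer on a jointly decoded one, as in [1], [6], [14]. Our contribution is the converse, which follows the outline of Bergmans' proof for the broadcast channel [15]. There are two obstacles: the disturbance at the "fast" decoder contains another user's codeword, and the "slow" decoder observes all users jointly. Polyanskiy and Wu [16] showed how to replace an interfering codeword by Gaussian noise. Their error term is the square root of a divergence, which suffices at a corner point. To obtain supporting lines we need an error that is linear in the divergence and has a small coefficient. Lemma 2 provides it, and Lemma 4 handles the joint decoder.

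## II. Problem Setup

We use the model of [1]. There are $K$ transmitter (Tx) and receiver (Rx) pairs. Over a block of $n$ channel uses, Rx $k$ observes
$$Y_k=X_k+\alpha X_{k-1}+Z_k\in\mathbb R^n ,$$
where $X_0=0$, $0<|\alpha|<1$, and all noise samples are independent standard Gaussians. The input $X_k$ has power at most $P$. It is a function of a "fast" message $M_k^{(F)}$ and a "slow" message $M_k^{(S)}$. All messages are independent and uniform. Logarithms are natural.

Rx $k$ decodes $M_k^{(F)}$ from $Y_k$ alone. Neighbouring receivers then confer for $\mathsf D$ rounds, at total rate at most $\mathsf R_c$ per link and direction. Afterwards Rx $k$ decodes $M_k^{(S)}$. Conferencing is *two-way* if messages may go to both neighbours. It is *one-way* if they may go only from Rx $k$ to Rx $k+1$, as in [1, Remark 1].

The rates $R^{(F)}$ and $R^{(S)}$ are averages over the $K$ users. A rate pair is achievable if the probability of any decoding error can be made to vanish as $n\to\infty$.

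**Definition 1.** The *capacity region* $\mathcal C$ is the closure of the set of limits, as $K\to\infty$, of pairs achievable with some fixed finite $\mathsf D$ and $\mathsf R_c$.

Our converses hold even if $\mathsf D$ and $\mathsf R_c$ are infinite. For $Q\in[0,P]$, define
$$N:=1+\alpha^2P,\qquad F(Q):=\frac12\log\frac{N+P}{N+Q}.$$
For two-way conferencing, let $c:=6$ and
$$
\begin{aligned}
C(Q)&:=\frac12\int_0^1\log\big(1+Q|1+\alpha e^{2\pi i\theta}|^2\big)\,d\theta\\
&=\frac12\log\frac{1+(1+\alpha^2)Q+\sqrt{(1+(1+\alpha)^2Q)(1+(1-\alpha)^2Q)}}{2}.
\end{aligned}
$$
For one-way conferencing, let $c:=0$ and $C(Q):=\frac12\log(1+Q)$. In both cases, put
$$\lambda(Q):=2(N+Q)\,C'(Q).$$
The curve $Q\mapsto(F(Q),C(Q))$ has slope $-\lambda(Q)$.

## III. Main Results

Each theorem holds for both types of conferencing, with the corresponding $c$ and $C$. The parameter $Q$ is the power given to the "slow" message.

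**Theorem 1 (Capacity Inner Bound).** The region $\mathcal C$ contains all nonnegative pairs that satisfy
$$R^{(F)}\le F(Q),\qquad R^{(S)}\le C(Q)\qquad\text{for some }Q\in[0,P].\tag{1}$$
For one-way conferencing, $\mathsf R_c=\frac12\log(1+P)$ suffices.

*Proof:* See Section IV. ∎

**Theorem 2 (Capacity Region).** Suppose that $Q\in[0,P]$ satisfies
$$2|\alpha|\sqrt{5N}+\frac{5N(N+c)}{P}\le\frac{1+Q}{N+Q}.\tag{2}$$
Then every pair in $\mathcal C$ satisfies
$$\lambda(Q)R^{(F)}+R^{(S)}\le\lambda(Q)F(Q)+C(Q),\tag{3}$$
so $(F(Q),C(Q))$ lies on the boundary of $\mathcal C$. If (2) holds for $Q=0$, then $\mathcal C$ equals the region (1).

*Proof:* See Section VI. ∎

For two-way conferencing, the theorem gives the entire region in each of the following cases:

- $P\ge100$ and $\alpha^2P\le1/4$;
- $P\ge500$ and $\alpha^2P\le1$;
- $P>35$ is fixed and $|\alpha|$ is sufficiently small.

For one-way conferencing, $P>5$ suffices in the last case. For large $P$, the entire region is determined while $\alpha^2P$ is below a constant times $P^{1/4}$. An arc starting at $R^{(F)}=0$ is determined while $\alpha^2P$ is below a constant times $P^{1/2}$.

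If (2) holds at $Q=P$, the price of the first "fast" bit under two-way conferencing is exactly
$$\lambda(P)=\Big(1+\alpha^2+\frac1P\Big)\Bigg(1-\frac1{\sqrt{(1+(1+\alpha)^2P)(1+(1-\alpha)^2P)}}\Bigg)$$
"slow" bits. If (2) holds at $Q=0$, the price of the last one is $\lambda(0)=(1+\alpha^2)(1+\alpha^2P)$. For $P=500$ and $\alpha^2P=1$, the price rises continuously from about $1.002$ to $2.004$.

*Remark 1.* Some restriction on $P$ is necessary at both ends. For fixed $\alpha$ and $P\to\infty$, the rate $F(0)$ stays bounded, whereas silencing every second transmitter achieves $R^{(F)}=\frac14\log(1+P)$.

For small $P$ and two-way conferencing, give "slow" power $Q'$ to the odd users and none to the even users. The "slow" signals then reach disjoint pairs of receivers, so Scheme 2 below achieves
$$R^{(F)}=F(0)-x,\qquad R^{(S)}=\tfrac14\log\big(1+(1+\alpha^2)Q'\big),$$
where $x=\frac14\log(1+Q'/N)$. A Taylor expansion shows that this $R^{(S)}$ exceeds the value given by (1) by
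$$N\big(1+\alpha^2-(1+\alpha^4)N\big)x^2+O(x^3).$$
Hence (1) is strictly smaller than $\mathcal C$ when $P<(1-\alpha^2)/(1+\alpha^4)$.

Our last result places no upper limit on $P$. The largest sum-rate is $C(P)$. We define the *penalty* of a "fast" rate $r$ as
$$\Delta(r):=C(P)-\max\{r+R^{(S)}:(r,R^{(S)})\in\mathcal C\}.$$

**Theorem 3 (Sum-Rate Penalty).** Let $\alpha^2+1/P\le1/40$ and $0<Q<P$. Put
$$\Delta_0:=C(P)-F(Q)-C(Q),\qquad \gamma:=\frac{\alpha^2P}{Q}+\frac{32N(N+Q)}{PQ}.$$
Then
$$0<\frac{\Delta_0}{1+\gamma}\le\Delta\big(F(Q)\big)\le\Delta_0 .$$

*Proof:* See Section VII. ∎

*Remark 2.* The function $\Delta$ is nondecreasing, because "fast" bits can be relabelled as "slow". Under the assumption of Theorem 3, every positive "fast" rate therefore has a positive penalty.

Now fix $\alpha^2<1/40$ and $0<r<\frac12\log(1+\alpha^{-2})$, choose $Q$ with $F(Q)=r$, and let $P\to\infty$. Then
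$$\Delta_0\to-\tfrac12\log\big(1-\alpha^2(e^{2r}-1)\big).$$
Letting $r\to0$ afterwards, the penalty per unit of "fast" rate lies between $\alpha^2/(1+34\alpha^2)$ and $\alpha^2$. Multiplexing gains do not detect this dependence on $\alpha$.

## IV. Proof of Theorem 1

Both schemes periodically silence transmitters, as in [1], [2]. They use the same codebooks and the same "fast" decoder.

*Codebook construction:* Each active transmitter has two independent i.i.d. Gaussian codebooks. The one for the "fast" message has variance $P-Q$, and the one for the "slow" message has variance $Q$. The power constraint is met by the usual arbitrarily small back-off.

*Encoding:* The transmitter sends the sum of its two codewords.

*Fast decoding:* Each receiver treats everything except its own "fast" codeword as noise. This noise has variance at most $N+Q$, so all rates below $F(Q)$ are decodable.

### A. Scheme 1: One-way conferencing

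*Decoding:* Silence every $(\mathsf D+2)$nd transmitter. The first receiver of each subnet sees no interference and decodes both of its messages. In round $j$, the $j$th receiver passes its two messages to the right. The next receiver subtracts the interference and its own "fast" codeword, and decodes its "slow" message.

*Analysis:* Each link carries rate at most $F(Q)+\frac12\log(1+Q)\le\frac12\log(1+P)$. The scheme achieves $\frac{\mathsf D+1}{\mathsf D+2}\,(F(Q),C(Q))$. Let $\mathsf D\to\infty$.

### B. Scheme 2: Two-way conferencing

*Decoding:* Silence every $(\mathsf D+1)$st transmitter, so that each subnet has $\mathsf D$ active transmitters and $\mathsf D+1$ receivers. Each receiver circulates its decoded "fast" message and a finite scalar quantization of its output. After $\mathsf D$ rounds, every receiver has all this information for its subnet and decodes the subnet's "slow" messages jointly.

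*Analysis:* Given the "fast" codewords, this is a multiple-access channel. As the quantizer is refined, its sum-rate tends to
$$\frac12\sum_{j=1}^{\mathsf D}\log\Big(1+Q\Big(1+\alpha^2+2\alpha\cos\frac{j\pi}{\mathsf D+1}\Big)\Big).$$
Dividing by $\mathsf D+1$ and letting $\mathsf D\to\infty$ gives $C(Q)$. ∎

## V. Entropy Inequalities

### A. Preliminaries

For random vectors, write $\langle U,V\rangle:=\mathbb E[U^{\mathsf T}V]$ and $\|U\|^2:=\langle U,U\rangle$.

A *signal* is a finitely valued random vector $X\in\mathbb R^n$ together with a *nominal power* $p\ge0$, which need not be its true power. Nominal powers add over independent signals, and $aX$ has nominal power $a^2p$.

For $v>p$, let $T=X+G$, where $G\sim\mathcal N(0,sI)$ is independent of $X$ and $s=v-p$. Let $\rho=-\mathbb E[G|T]/s$ be the score of $T$. Define
$$\Phi_X(v):=2v\,D\big(T\,\|\,\mathcal N(0,vI)\big)=\|T\|^2+v\big(n\log(2\pi v)-2h(T)\big),\tag{4}$$
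$$m_X(v):=T+v\rho=\mathbb E\Big[X-\frac ps\,G\,\Big|\,T\Big],\qquad J_X(v):=\|m_X(v)\|^2 .$$
Note that $\mathbb E[m_X(v)]=\mathbb E[X]$. All densities below are finite Gaussian mixtures, so these quantities are smooth in their parameters.

The next lemma collects known facts in this normalization: the score projection and de Bruijn identities [17], [18], and the derivative of entropy with respect to a channel gain [19]. Up to scaling, $m_X$ is the Föllmer drift, which is used in [20], [21] to prove the entropy power inequality and to study its deficit.

**Lemma 1.**

(a) If $T'$ is obtained from $T$ by adding independent white Gaussian noise of variance $v'-v$, then $m_X(v')=\mathbb E[m_X(v)|T']$. If $T_1,T_2$ are independent observations of independent signals $X_1,X_2$, then
$$m_{X_1+X_2}(v_1+v_2)=\mathbb E\big[m_{X_1}(v_1)+m_{X_2}(v_2)\,\big|\,T_1+T_2\big].$$

(b) The function $J_X$ is nonincreasing, and $\Phi_X$ is nonincreasing and convex. Moreover,
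$$\Phi_X'(v)=\frac{\Phi_X(v)-J_X(v)}{v},\qquad \Phi_X(v)=\int_0^1J_X(v/u)\,du,\tag{5}$$
and $J_X(v')\le\Phi_X(v)/(1-v/v')$ for $v'>v$.

(c) Let $X'$ be a signal of nominal power $P$, independent of $X$. Let $T=X+aX'+G$ be the observation defining $m=m_{X+aX'}(v)$, with noise variance $s$ and $a\neq0$. Put $\nu:=\mathbb E[X'-(aP/s)G\,|\,T]$. Then, at fixed $v$,
$$\partial_a\Phi_{X+aX'}(v)=2\langle m,\nu\rangle,\qquad\|\nu\|^2\le J_{X'}(P+s/a^2).$$

*Proof:* Part (a) follows from the tower property and the identity $\mathbb E[G_1|G_1+G_2]=\frac{s_1}{s_1+s_2}(G_1+G_2)$ for independent white noises of variances $s_1,s_2$.

For (b), the monotonicity of $J_X$ follows from (a). De Bruijn's identity $\partial_sh(T)=\frac12\|\rho\|^2$ and $\langle T,\rho\rangle=-n$ give the first formula in (5). Equivalently, $(\Phi_X/v)'=-J_X/v^2$. By convexity of divergence, $\Phi_X(v)/v\to0$ as $v\to\infty$, so integration gives the second formula. Hence $\Phi_X$ is nonincreasing, and $\Phi_X''=-J_X'/v\ge0$. Restricting the integral to $u\ge v/v'$ gives the last claim.

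For (c), at fixed $s$ we have $\partial_ah(T)=-\langle\rho,X'\rangle$, and at fixed $v$ we have $\partial_as=-2aP$. Therefore
$$
\begin{aligned}
\partial_a\Phi&=2\langle T,X'\rangle-2aPn+2v\langle\rho,X'\rangle+2aPv\|\rho\|^2\\
&=2\langle T+v\rho,\;X'+aP\rho\rangle=2\langle m,\nu\rangle .
\end{aligned}
$$
Finally, compute $m_{X'}(P+s/a^2)$ from $X'+G/a$. Its conditional expectation given $T$ is $\nu$, which proves the bound on $\|\nu\|^2$. ∎

### B. The "fast" decoder

To bound $h(X+\alpha X'+Z)$ by the entropy power inequality, one has to divide the unit noise between the two codewords. However, the "slow" rate will control $X$ only in noise of variance $\sigma^2\ge1$, which leaves no noise for $X'$. The next lemma allows the two shares to add up to more than the available noise. It does so without changing the coefficient of $\Phi_X$, which is what makes the converse exact.

**Lemma 2.** Let $X,X'$ be independent signals of nominal powers $Q$ and $P$, with $\mathbb E[X']=0$. Let $\delta>0$ and $\epsilon\ge0$, and suppose that $\zeta:=\delta+\epsilon$ satisfies $N\zeta\le1/5$. Put $\sigma^2:=1+\epsilon\alpha^2P$ and $\Gamma:=(1+\delta)P$. Then
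$$\Phi_{X+\alpha X'}(N+Q)\le\Phi_X(\sigma^2+Q)+\Big(\alpha^2+\frac{4N\zeta(N+Q)}{P}\Big)\Phi_{X'}(\Gamma).$$

*Proof:* We gradually trade interference for Gaussian noise, until there is enough noise to divide. Put
$$q:=\frac{1-\epsilon}{1+\delta}\ge1-\zeta,\qquad \Psi:=\Phi_{X'}(\Gamma).$$
For $t\in[0,1-q]$, let
$$a:=\alpha(1-t),\qquad u_0:=\frac q{1-t}\in[q,1],$$
$$v:=\sigma^2+Q+a^2\Gamma u_0=\sigma^2+Q+\alpha^2P(1-\epsilon)(1-t).$$
Thus $v$ decreases from $N+Q$. The observation $T$ of $X+aX'$ has noise variance
$$s=v-Q-a^2P=1+\alpha^2Pt(1-t+\epsilon)\ge1.$$
Let $m,\nu$ be as in Lemma 1(c), and set
$$\varphi:=\Phi_{X+aX'}(v),\qquad J:=\|m\|^2,\qquad g(t):=\varphi-\Phi_X(\sigma^2+Q)-a^2\Psi .$$
We must bound $g(0)$.

*Step 1: The projection error.* For $u\in(0,u_0]$, define, using independent noises,
$$\xi_u:=m_X\big((\sigma^2+Q)/u\big),\qquad\eta_u:=m_{X'}(\Gamma u_0/u).$$
Let $T_u$ be the first observation plus $a$ times the second. By Lemma 1(a),
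$$m_u:=m_{X+aX'}(v/u)=\mathbb E[\xi_u+a\eta_u\,|\,T_u].$$
Put $r_u:=\xi_u+a\eta_u-m_u$. Since $\eta_u$ is centred and independent of $\xi_u$,
$$\|r_u\|^2=\|\xi_u\|^2+a^2\|\eta_u\|^2-\|m_u\|^2 .$$
Write $\operatorname{av}$ for the uniform average over $u\in(0,u_0]$, and let $\bar\varphi:=\operatorname{av}\|m_u\|^2$. By (5),
$$\operatorname{av}\|\eta_u\|^2=\Psi,\qquad\operatorname{av}\|\xi_u\|^2=\Phi_X\big((\sigma^2+Q)/u_0\big)\le\Phi_X(\sigma^2+Q).$$
Consequently,
$$0\le\operatorname{av}\|r_u\|^2\le\varphi-\bar\varphi-g(t).\tag{6}$$
At $t=1-q$ we have $u_0=1$ and $\bar\varphi=\varphi$. Hence $g(1-q)\le0$.

We may also realize $T_u$ as $T$ plus independent noise, which gives the same law of $(X,X',T_u)$. In this realization, Lemma 1(a) shows that
$$d:=J-\bar\varphi=\operatorname{av}\|m-m_u\|^2 .$$
By (5) and monotonicity, $\varphi\le u_0\bar\varphi+(1-u_0)J$. Therefore
$$J-\varphi\ge qd,\qquad\varphi-\bar\varphi\le\zeta d.\tag{7}$$

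*Step 2: The cross term.* Let $\nu_u$ be the vector of Lemma 1(c) for the observation $T_u$. The Gaussian identity used for Lemma 1(a) gives $\nu_u=\mathbb E[\eta_u|T_u]$ in the first realization and $\nu_u=\mathbb E[\nu|T_u]$ in the second. Since $m_u$ is a function of $T_u$,
$$\langle m_u,\nu\rangle=\langle m_u,\nu_u\rangle=\langle m_u,\eta_u\rangle=a\|\eta_u\|^2-\langle r_u,\eta_u\rangle .$$
Averaging over $u$ yields
$$\langle m,\nu\rangle-a\Psi=\operatorname{av}\langle m-m_u,\nu\rangle-\operatorname{av}\langle r_u,\eta_u\rangle .$$
Since $s/a^2\ge1/\alpha^2$, parts (b) and (c) of Lemma 1 give
$$\|\nu\|^2\le J_{X'}(N/\alpha^2)\le\frac{N\Psi}{1-\alpha^2P\delta}.$$
Suppose that $g(t)\ge0$. Then (6) and (7) give $\operatorname{av}\|r_u\|^2\le\zeta d$. By the Cauchy–Schwarz inequality,
$$|\langle m,\nu\rangle-a\Psi|\le\Lambda\sqrt{d\,\Psi},\qquad\Lambda^2:=\frac{N(1+\sqrt\zeta)^2}{1-\alpha^2P\delta}.\tag{8}$$

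*Step 3: Integration.* Whenever $g(t)\ge0$,
$$
\begin{aligned}
g'(t)&\overset{(a)}=-2\alpha\big(\langle m,\nu\rangle-a\Psi\big)+\alpha^2P(1-\epsilon)\frac{J-\varphi}{v}\\
&\overset{(b)}\ge-2|\alpha|\Lambda\sqrt{d\,\Psi}+\frac{\alpha^2P(1-\epsilon)q}{N+Q}\,d\\
&\overset{(c)}\ge-\frac{\Lambda^2(N+Q)}{P(1-\epsilon)q}\,\Psi\\
&\overset{(d)}\ge-\frac{4N(N+Q)}{P}\,\Psi .
\end{aligned}
$$
Here $(a)$ uses (5) and Lemma 1(c), $(b)$ uses (7), (8) and $v\le N+Q$, and $(c)$ minimizes over $d$. Inequality $(d)$ holds because
$$(1-\epsilon)(1-\alpha^2P\delta)\ge1-N\zeta\ge\tfrac45,\qquad q\ge\tfrac45,\qquad(1+\sqrt\zeta)^2<2.1 .$$
If $g(0)\le0$, there is nothing to prove. Otherwise, integrate up to the first zero of $g$. This zero is at most $1-q\le\zeta$, so $g(0)\le4N\zeta(N+Q)\Psi/P$. ∎

The error term of Lemma 2 measures how far the interferer is from Gaussian. By the next lemma, such a deviation also lowers the output entropy at the interferer's own receiver.

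**Lemma 3.** Let $X,X'$ be independent signals of nominal power $P$. Let $L>0$ and $\Gamma:=N+P+L$, and suppose that $\alpha^2\Gamma\le N$. Then
$$\frac{\Phi_X(\Gamma)}{\Gamma}\le\frac{\Phi_{X+\alpha X'}(N+P)}{N+P}+\frac{\alpha^2}{L}\,\Phi_{X'}(\Gamma).$$

*Proof:* For $t\in[0,1)$, let $a=\alpha(1-t)$ and $v=N+P+tL$. The noise variance is $s=N+tL-a^2P\ge1$, and
$$P+\frac s{a^2}=\frac{N+tL}{a^2}\ge\frac{\Gamma}{1-t}.$$
By Lemma 1,
$$\frac{d}{dt}\,\frac{\Phi_{X+aX'}(v)}{v}=-\frac{2\alpha\langle m,\nu\rangle}{v}-\frac{L\|m\|^2}{v^2}\le\frac{\alpha^2}{L}\|\nu\|^2\le\frac{\alpha^2}{L}\,J_{X'}\Big(\frac{\Gamma}{1-t}\Big).$$
Integrate over $t$ and apply (5). ∎

### C. The "slow" decoder

For two-way conferencing, let $H$ be the $K\times K$ circulant matrix with ones on the diagonal and $\alpha$ in the positions $(k,k-1)$, with indices taken modulo $K$. For one-way conferencing, let $H=I$. Matrices act on the user index of $\mathbf X=(X_1,\dots,X_K)$. Put
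$$C_K(Q):=\frac1{2K}\log\det(I+QH^{\mathsf T}H).$$
Then $C_K\to C$ and $C_K'\to C'$ as $K\to\infty$.

**Lemma 4.** Let $K\ge4$ and $-\frac14\le\alpha<0$. Let $X_1,\dots,X_K$ be independent centred signals of nominal power $Q$. Then
$$I(\mathbf X;H\mathbf X+\mathbf Z)\le nKC_K(Q)+C_K'(Q)\sum_{k=1}^K\Big(\|X_k\|^2-nQ-\Phi_{X_k}(1+c\alpha^2+Q)\Big).$$

*Proof:* In the one-way case, (4) shows that equality holds. Consider the two-way case.

*Step 1: Matrix estimates.* Let $B:=(H^{\mathsf T}H)^{-1}$ and $A:=(QI+B)^{-1}$. Both are symmetric and circulant. Denote their diagonal entries by $B_0$ and $A_0$, so that $A_0=2C_K'(Q)$.

Since $\alpha<0$, the Neumann series for $H^{-1}$ shows that $B$ has nonnegative entries, and that
$$B_0=\frac{1+|\alpha|^K}{(1-\alpha^2)(1-|\alpha|^K)}\le1+\tfrac43\alpha^2 .$$
The matrix $I+QH^{\mathsf T}H$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. From $QA=I-(I+QH^{\mathsf T}H)^{-1}$ we get $A_{jk}\le0$ for $j\ne k$. This also holds for $Q=0$, where $A=H^{\mathsf T}H$.

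Jensen's inequality over the eigenvalues of $H^{\mathsf T}H$ gives
$$A_0\le\frac{1+\alpha^2}{1+Q(1+\alpha^2)}.$$
Each row of $A$ sums to $x/(1+Qx)$, where $x=(1-|\alpha|)^2$. This sum is therefore at least $A_0\,x/(1+\alpha^2)$. Hence the weights $w_{jk}:=2|A_{jk}|/A_0$ satisfy
$$\sum_{j\ne k}w_{jk}\le\frac{4|\alpha|}{1+\alpha^2}\le1 .\tag{9}$$
The diagonal of the identity $A(QI+B)=I$ gives
$$B_0+\sum_{j\ne k}w_{jk}B_{jk}=B_0+2\Big(Q+B_0-\frac1{A_0}\Big)\le3B_0-\frac2{1+\alpha^2}\le1+6\alpha^2.\tag{10}$$

*Step 2: Comparison with single-user estimates.* Let $\mathbf T:=\mathbf X+H^{-1}\mathbf Z$, whose noise has covariance $B$. Let $\mathcal D$ be the divergence of $\mathbf T$ from the centred Gaussian law with covariance $A^{-1}$. Expanding $\mathcal D$ gives
$$I(\mathbf X;\mathbf T)=nKC_K(Q)+\frac{A_0}2\sum_k\big(\|X_k\|^2-nQ\big)-\mathcal D.\tag{11}$$

For $u\in(0,1]$, let $\mathbf T_u=\mathbf X+\mathbf G_u$, where $\mathbf G_u$ has covariance $B_u:=(QI+B)/u-QI$. Put
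$$\mu_j:=\mathbb E\big[X_j-Q(B_u^{-1}\mathbf G_u)_j\,\big|\,\mathbf T_u\big].$$
The derivation of (5), applied to the whitened vector $A^{1/2}\mathbf T$, gives
$$2\mathcal D=\int_0^1\sum_{j,k}A_{jk}\langle\mu_j,\mu_k\rangle\,du .$$

Let $\xi_k:=m_{X_k}\big((Q+B_0)/u\big)$, computed from the component $T_{u,k}$. For $j\ne k$, both $X_j$ and $(B_u^{-1}\mathbf G_u)_j$ are centred and independent of $T_{u,k}$. Thus $\mathbb E[\mu_j|T_{u,k}]=0$. For $j=k$, the identity $\mathbb E[(B_u^{-1}\mathbf G_u)_k|G_{u,k}]=G_{u,k}/(B_u)_{kk}$ gives $\mathbb E[\mu_k|T_{u,k}]=\xi_k$.

Expanding $\sum_{j,k}A_{jk}\langle\mu_j-\xi_j,\mu_k-\xi_k\rangle\ge0$ now yields
$$\sum_{j,k}A_{jk}\langle\mu_j,\mu_k\rangle\ge A_0\sum_k\|\xi_k\|^2-\sum_{j\ne k}|A_{jk}|\,|\langle\xi_j,\xi_k\rangle|.\tag{12}$$

*Step 3: Cross terms.* Fix $j\ne k$. Write the noises $G_{u,j}$ and $G_{u,k}$ as a common part $G$ of variance $B_{jk}/u$ plus independent private parts. Let $f_k(G):=\mathbb E[\xi_k|G]$, which is centred, and define $f_j$ likewise. Conditional independence gives $\langle\xi_j,\xi_k\rangle=\langle f_j(G),f_k(G)\rangle$.

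Let $G'$ be an independent copy of $G$, and put $\xi_k':=\mathbb E[\xi_k|T_{u,k}+G']$. By Lemma 1(a),
$$d_{jk}:=\|\xi_k-\xi_k'\|^2=J_{X_k}\Big(\frac{Q+B_0}{u}\Big)-J_{X_k}\Big(\frac{Q+B_0+B_{jk}}{u}\Big).$$
The vector $\xi_k'$ is symmetric in $(G,G')$, and $\xi_k$ is independent of $G'$. Therefore
$$\|f_k(G)\|^2=\big\langle\xi_k-\xi_k',\,f_k(G)-f_k(G')\big\rangle\le\sqrt{2d_{jk}}\;\|f_k(G)\| .$$
The same argument applies to $f_j$, so
$$|\langle\xi_j,\xi_k\rangle|\le2\sqrt{d_{jk}d_{kj}}\le d_{jk}+d_{kj}.$$

Insert this bound in (12) and integrate over $u$ using (5):
$$2\mathcal D\ge A_0\sum_k\Big[\Big(1-\sum_{j\ne k}w_{jk}\Big)\Phi_{X_k}(Q+B_0)+\sum_{j\ne k}w_{jk}\,\Phi_{X_k}(Q+B_0+B_{jk})\Big].$$
By (9), each bracket is a convex combination. Since $\Phi_{X_k}$ is convex and nonincreasing, (10) shows that the bracket is at least $\Phi_{X_k}(1+6\alpha^2+Q)$. Substitution in (11) completes the proof. ∎

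## VI. Proof of Theorem 2

### A. A bound on the weighted sum-rate

In this subsection, let $|\alpha|\le\frac14$ and $\epsilon:=c/P$, so that $\sigma^2=1+c\alpha^2$. Let $\delta>0$ be any number for which $\zeta=\delta+\epsilon$ satisfies $N\zeta\le1/5$, and let $\Gamma=(1+\delta)P$.

Consider codes with vanishing error probability, and write $W_k:=M_k^{(F)}$. Up to $o(n)$, Fano's inequality bounds $nKR^{(F)}$ by $\sum_kI(W_k;Y_k)$. It also bounds $nKR^{(S)}$ by $I(\mathbf X;\mathbf Y|\mathbf W)$, and their sum by $I(\mathbf X;\mathbf Y)$.

Under one-way conferencing, the decisions of Rx $k$ depend only on $Y_1,\dots,Y_k$. Conditioning on the messages of users $1,\dots,k-1$ then allows us to replace $\mathbf Y$ by $\mathbf X+\mathbf Z$ in the last two bounds.

We make three modifications.

- We subtract its mean from each $X_k$. This changes no mutual information, and the unused energy $e_k:=nP-\|X_k\|^2$ remains nonnegative.
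- If $\alpha>0$, we multiply $X_k,Y_k,Z_k$ by $(-1)^k$. We may therefore assume $\alpha<0$.
- We close the line into a ring by redefining $Y_1:=X_1+\alpha X_K+Z_1$. The original $Y_1$ contributes at most $\frac n2\log(1+P)$ to each of the three bounds.

For the ring, define
$$r_F:=\frac{\sum_kI(W_k;Y_k)}{nK},\qquad r_S:=\frac{I(\mathbf X;H\mathbf X+\mathbf Z|\mathbf W)}{nK},\qquad r_\Sigma:=\frac{I(\mathbf X;H\mathbf X+\mathbf Z)}{nK}.$$
We have shown that
$$R^{(F)}\le r_F+o(1),\qquad R^{(S)}\le r_S+o(1),\qquad R^{(F)}+R^{(S)}\le r_\Sigma+o(1),\tag{13}$$
where $o(1)$ vanishes as $n\to\infty$ and then $K\to\infty$.

Give $X_k$ nominal power $P$. Conditionally on each value of $W_k$, regard $\bar X_k:=X_k-\mathbb E[X_k|W_k]$ as a signal of nominal power $Q$. We write $\bar\Phi$ for the average over $W_k$ of $\Phi$ evaluated under this conditional law. Put
$$\Theta:=\frac1{nK}\sum_k\Big(\|\bar X_k\|^2-nQ-\bar\Phi_{\bar X_k}(\sigma^2+Q)\Big).$$
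The inputs are independent given $\mathbf W$, so Lemma 4 gives
$$r_S\le C_K(Q)+C_K'(Q)\,\Theta.\tag{14}$$

For the "fast" rate, (4) gives the two identities
$$
\begin{aligned}
2h(Y_k)&=n\log\big(2\pi e(N+P)\big)-\frac{e_k+\alpha^2e_{k-1}+\Phi_{X_k+\alpha X_{k-1}}(N+P)}{N+P},\\
2h(Y_k|W_k)&=n\log\big(2\pi e(N+Q)\big)+\frac{\|\bar X_k\|^2-nQ-\alpha^2e_{k-1}-\bar\Phi_{\bar X_k+\alpha X_{k-1}}(N+Q)}{N+Q}.
\end{aligned}
$$
The signal $X_{k-1}$ is centred and independent of $(W_k,X_k)$. Lemma 2 therefore applies to the last term for each value of $W_k$. Subtracting the identities and summing around the ring, we obtain
$$r_F\le F(Q)-\frac{\Theta}{2(N+Q)}+\Omega,\tag{15}$$
where
$$\Omega:=\frac1{2nK}\sum_k\Big[\kappa\,\Phi_{X_k}(\Gamma)-\frac{\Phi_{X_k+\alpha X_{k-1}}(N+P)}{N+P}+\Big(\frac{\alpha^2}{N+Q}-\frac{1+\alpha^2}{N+P}\Big)e_k\Big]$$
and
$$\kappa:=\frac{\alpha^2}{N+Q}+\frac{4N\zeta}{P}.$$

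Multiply (15) by $\lambda_K:=2(N+Q)C_K'(Q)$ and add (14). The term $\Theta$ cancels, and we are left with
$$\lambda_Kr_F+r_S\le\lambda_KF(Q)+C_K(Q)+\lambda_K\Omega.\tag{16}$$

### B. The remainder is nonpositive

Assume (2), and choose
$$L:=\frac{|\alpha|P}{\sqrt{5N}},\qquad\delta:=\frac{N+L}{P},$$
so that $\Gamma=N+P+L$. Condition (2) then reads
$$5N\zeta+\frac{\alpha^2P}{L}\le\frac{1+Q}{N+Q}=1-\frac{\alpha^2P}{N+Q}.\tag{17}$$
In particular $N\zeta\le1/5$ and $|\alpha|\le1/\sqrt{20}<1/4$, so (16) applies. Also $\alpha^2\Gamma=(N-1)(1+\delta)\le N$, so Lemma 3 applies. Summing Lemma 3 around the ring gives
$$\sum_k\frac{\Phi_{X_k+\alpha X_{k-1}}(N+P)}{N+P}\ge\Big(\frac1\Gamma-\frac{\alpha^2}{L}\Big)\sum_k\Phi_{X_k}(\Gamma).$$
By (17) and $1-N\zeta\le1-\delta\le P/\Gamma$,
$$\kappa\le\frac{1-N\zeta}{P}-\frac{\alpha^2}{L}\le\frac1\Gamma-\frac{\alpha^2}{L}.$$
Hence the $\Phi$-terms in $\Omega$ have a nonpositive sum. The coefficient of $e_k$ is also nonpositive, because $\alpha^2/(N+Q)\le\kappa\le1/(N+P)$. Thus $\Omega\le0$. Inequality (3) now follows from (13) and (16), since $\lambda_K\to\lambda(Q)$.

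Finally, suppose that (2) holds at $Q=0$. Its right-hand side increases with $Q$, so (3) holds for all $Q\in[0,P]$. Take any pair in $\mathcal C$. The case $Q=0$ gives $R^{(F)}\le F(0)$. We can therefore choose $Q$ with $F(Q)=R^{(F)}$, and (3) then gives $R^{(S)}\le C(Q)$. Together with Theorem 1, this shows that $\mathcal C$ equals (1). ∎

## VII. Proof of Theorem 3

The upper bound on the penalty follows from Theorem 1.

We next show that $\Delta_0>0$. As a function of $Q$, it vanishes at $Q=P$ and has derivative $(1-\lambda(Q))/(2(N+Q))$. It thus suffices to prove $\lambda>1$. For one-way conferencing, $\lambda(Q)=(N+Q)/(1+Q)>1$. For two-way conferencing, Jensen's inequality gives
$$2C'(Q)=\int_0^1\frac{d\theta}{Q+|1+\alpha e^{2\pi i\theta}|^{-2}}\ge\frac1{Q+(1-\alpha^2)^{-1}}>\frac1{N+Q},$$
where the last step uses $P(1-\alpha^2)>1$.

For the lower bound, use (16) with $\delta:=2/P$. This is permitted because $|\alpha|<1/4$ and $N\zeta\le8(\alpha^2+1/P)\le1/5$. Dropping nonpositive terms from $\Omega$ gives
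$$\Omega\le\frac{\kappa}{2nK}\sum_k\big(\Phi_{X_k}(P+2)+e_k\big).$$
Now apply Lemma 4 without conditioning and with nominal power $P$. Since $\sigma^2\le2$ and $\Phi_{X_k}$ is nonincreasing,
$$0\le\frac{C_K'(P)}{nK}\sum_k\big(\Phi_{X_k}(P+2)+e_k\big)\le C_K(P)-r_\Sigma .$$
The function $QC_K'(Q)$ is nondecreasing, so $C_K'(Q)/C_K'(P)\le P/Q$. Also $\kappa\le\alpha^2/(N+Q)+32N/P^2$. Therefore
$$\lambda_K\Omega\le(N+Q)\,\kappa\,\frac PQ\,\big(C_K(P)-r_\Sigma\big)\le\gamma\big(C_K(P)-r_\Sigma\big).$$
Insert this in (16), use (13), and pass to the limit. Every pair in $\mathcal C$ satisfies
$$\lambda(Q)\big(R^{(F)}-F(Q)\big)+R^{(S)}-C(Q)\le\gamma\big(C(P)-R^{(F)}-R^{(S)}\big).$$
At $R^{(F)}=F(Q)$ and the largest admissible $R^{(S)}$, this reads $\Delta_0-\Delta\le\gamma\Delta$. ∎

## VIII. Conclusion

For a long soft-handoff network with ample receiver conferencing, we determined the capacity region of "fast" and "slow" messages whenever (2) holds at $Q=0$. In this regime all users should split their power in the same way, and "fast" decoders should treat interference as noise. One further "fast" bit then costs exactly $\lambda(Q)$ "slow" bits.

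The constants in (2) are not optimized, although Remark 1 shows that the formula fails at high SNR and, for two-way conferencing, at low SNR. The exact region for a fixed number of rounds remains open. For one-way conferencing with $\mathsf R_c\ge\frac12\log(1+P)$, under (2) at $Q=0$, our bounds determine it within the factor $(\mathsf D+1)/(\mathsf D+2)$. It is also open whether the duality with transmitter conferencing, which [1] established for multiplexing gains, holds at finite SNR.
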